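# A short proof of the robustness-consistency tradeoff for learning-augmented metrical task systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Christianson, Shen, and Wierman that any two algorithms for a *metrical task system* can be combined online at expected cost within a factor $1+\epsilon$ of the first and $2^{\mathcal O(1/\epsilon)}$ of the second. We show that a single comparison achieves this: round the second algorithm's cost up to a random geometric grid, and follow the first whenever the result is at least $\epsilon/2$ times its cost. The proof consists of the triangle inequality and one integral, and it gives the explicit factor $2e^{1+2/\epsilon}$. We also give short, independent proofs of the exponential lower bound and of the guarantee for the original algorithm, DART.

## 1 INTRODUCTION

In a *metrical task system* (MTS), a player moves through a metric space in response to cost functions revealed one at a time. It pays for the distance it travels and for the states it occupies (Borodin et al., 1992). The model includes $k$-server and convex function chasing. A *learning-augmented* player can also consult an untrusted advice algorithm ADV. It aims to pay little more than ADV (*consistency*) while staying within a bounded factor of a reliable algorithm ROB (*robustness*).

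Antoniadis et al. (2020) obtain either consistency $9$, or consistency $1+\epsilon$ with an additive term that grows with the diameter of the space. Christianson, Shen, and Wierman (2023), hereafter CSW, remove that term. Their main result (CSW, Theorem 3.1) is that the algorithm DART is $(1+\epsilon)$-competitive against ADV and $2^{\mathcal O(1/\epsilon)}$-competitive against ROB. Ali (2026) proves a comparison theorem that covers both MTS and metric matching and has the exponent $2/\epsilon$, which is optimal under its assumptions. The factor reported for matching is $(2e+o(1))e^{2/\epsilon}$. Both works move gradually between the two algorithms and pay for this movement with potential functions. We ask: *is any of that machinery needed?*

**Contributions.** It is not. We give an algorithm, ROUND, that achieves the factors $1+\epsilon$ and $2e^{1+2/\epsilon}$ (Theorem 3.1). This holds for every $\epsilon>0$, every metric space, and every pair of possibly randomized algorithms, with no additive term. The two guarantees come from one estimate evaluated at two points. Supplementary Section A.1 contains the entire proof, which invokes no outside result.

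Since CSW state their theorem for DART specifically, we also prove that literal statement (Theorem 5.1), replacing their robustness analysis by a short induction. Theorem 4.1 gives a brief proof of their lower bound.

Table 1: Diameter-free guarantees at consistency $1+\epsilon$.

| Reference | Factor against ROB | Ingredients of the proof |
|---|---|---|
| CSW (DART) | $\mathcal O(\epsilon^{-1}e^{4/\epsilon})$ | Transport plans, a potential, a logarithmic sum lemma |
| Ali (2026) | $e^{2/\epsilon+\mathcal O(\log(1/\epsilon))}$ | Continuous interpolation, its implementation by random switches, two potentials |
| **Theorem 3.1 (ROUND)** | $2e^{1+2/\epsilon}$ | **Triangle inequality, one integral** |
| **Theorem 5.1 (DART)** | $\mathcal O(\epsilon^{-1}e^{4/\epsilon})$ | CSW's transport plan and potential, $1+x\le e^x$ |

The ingredients of ROUND are classical.

- Alternating between algorithms under growing budgets goes back to Fiat et al. (1990) and Azar et al. (1993).
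- The randomly shifted geometric grid and its round-trip analysis come from randomized linear search (Beck and Newman, 1970; Kao et al., 1996).
- Biased or randomized search with predictions is studied by Angelopoulos (2023), Angelopoulos et al. (2024), and Angelopoulos and Simon (2025).
- The closest algorithm is the deterministic SWITCH of Christianson et al. (2022), which gives ADV and ROB unequal geometric budgets.

ROUND is essentially SWITCH with a random shift and an exponentially large base. Our contribution is the observation that this already yields the full theorem.

**Notation.** Asymptotic notation refers to $\epsilon\to0$. We set $0\cdot\infty=0$.

## 2 MODEL & PRELIMINARIES

### 2.1 Metrical Task Systems

An instance consists of a metric space $(X,d)$, a starting point $x_0$, and functions $f_1,\dots,f_T:X\to[0,\infty]$. It is fixed independently of all random choices, and the player does not know $T$. After seeing $f_t$, an algorithm ALG selects $x_t\in X$. Its cost is
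$$\mathrm C_{\rm ALG}=\sum_{t=1}^T \big(f_t(x_t)+d(x_t,x_{t-1})\big).$$
The offline optimal cost is $\mathrm C_{\rm OPT}$.

ADV and ROB run on the same instance, unaffected by our decisions. We write $a_t,r_t$ for their states, with $a_0=r_0=x_0$, and $A_t,R_t$ for their costs through time $t$. Both cost sequences are nondecreasing, and $A_T=\mathrm C_{\rm ADV}$, $R_T=\mathrm C_{\rm ROB}$.

### 2.2 Consistency, Robustness, and Bicompetitiveness

**Definition 2.1.** *ALG is $(c,r)$-**bicompetitive** against (ADV, ROB) if on every instance*
$$\mathbb E[\mathrm C_{\rm ALG}]\le\min\{c\,\mathbb E[\mathrm C_{\rm ADV}],\ r\,\mathbb E[\mathrm C_{\rm ROB}]\}.$$
*It is $c$-**consistent** if the first bound always holds. It is $r$-**robust**, or $r$-competitive, if always $\mathbb E[\mathrm C_{\rm ALG}]\le r\,\mathrm C_{\rm OPT}$.*

## 3 A BICOMPETITIVE ALGORITHM BY RANDOM ROUNDING

ROUND makes one random choice, before the instance begins.

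> **Algorithm 1:** ROUND(ADV, ROB; $\epsilon$)
>
> 1. Set $L=1+2/\epsilon$, draw $U$ uniformly from $[0,1)$, and let $G=\{e^{L(i+U)}:i\in\mathbb Z\}$.
> 2. At each time $t$, let $B_t$ be the least element of $G\cup\{0,\infty\}$ with $B_t\ge R_t$.
> 3. Play $a_t$ if $B_t\ge\frac\epsilon2A_t$, and play $r_t$ otherwise.

**Theorem 3.1.** *For every $\epsilon>0$ and all possibly randomized algorithms ADV and ROB for MTS or any special case of it, ROUND is $(1+\epsilon,\ 2e^{1+2/\epsilon})$-bicompetitive against (ADV, ROB).*

The proof, in Supplementary Section A.1, shows that the steps with $B_t\le z$ have total expected cost at most $2z$. The choice $z=e^LR_T$ covers every step, which gives robustness. The choice $z=\frac\epsilon2A_T$ leaves only a final stretch spent following ADV, which gives consistency.

**Corollary 3.1.1.** *If a special case of MTS has a $c$-competitive algorithm, then it has a $(1+\epsilon)$-consistent, $2e^{1+2/\epsilon}c$-robust algorithm. For convex costs on a finite-dimensional normed space, this algorithm can be made deterministic.*

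This is proved in Supplementary Section A.2. With the baseline algorithms used by CSW, it gives their corollaries for finite metrics, convex function chasing, $k$-server, and $k$-chasing.

## 4 LIMITS ON ROBUSTNESS AND CONSISTENCY

The exponential factor is necessary (CSW, Theorem 4.1).

**Theorem 4.1.** *Let $\epsilon\in(0,1]$ and $n=\lceil 1/(2\epsilon)\rceil$. There are a set of $n+2$ points in $\mathbb R$ and an advice algorithm for which no $(1+\epsilon)$-consistent randomized algorithm has robustness below $2^{n-1}$.*

The proof, in Supplementary Section B, uses CSW's construction. A union bound replaces their transport calculation and induction, at the price of a smaller constant in the exponent.

## 5 A SHORTER ANALYSIS OF DART

Write $\alpha_t,\rho_t$ for the costs of ADV and ROB at step $t$, and let $d_t=d(a_t,r_t)$. DART occupies $a_t$ with probability $\lambda_t$ and $r_t$ otherwise. Consecutive states are coupled to minimize expected movement.

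Initially $\lambda_0=0$. If $R_t\ge\frac\epsilon4A_t$, then $\lambda_t=1$, and we call $t$ a *reset*. Otherwise,
$$\lambda_t=\max\left\{\lambda_{t-1}-\frac{\frac\epsilon2\alpha_t+(1-\lambda_{t-1})f_t(a_t)}{2d_{t-1}},\ 0\right\},$$
where we read $0/0$ as $0$ and $y/0$ as $\infty$ for $y>0$.

**Theorem 5.1.** *For every $\epsilon>0$ and all possibly randomized ADV and ROB, DART is $(1+\epsilon,M)$-bicompetitive, where*
$$M=1+(2+\epsilon)\left[\left(1+\tfrac4\epsilon\right)e^{4/\epsilon}-1\right]=2^{\mathcal O(1/\epsilon)}.$$
*If $d_t\le D$ at all times, then also $\mathbb E[\mathrm C_{\rm DART}]\le(5+\frac8\epsilon)(\mathbb E[\mathrm C_{\rm ROB}]+D)$.*

These are Theorems 3.1 and 5.1 of CSW, and we prove them in Supplementary Section C. The consistency argument is theirs, with its two cases merged. For robustness, one invariant replaces their sum lemma, its inversion, and their separate cost estimate for the period after the last reset.

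## 6 CONCLUDING REMARKS

The exponential tradeoff for MTS follows from randomized linear search with unequal budgets and a large base. ROUND looks only at two cumulative costs, so the distance between ADV and ROB is not needed for a diameter-free guarantee. That distance does help on bounded spaces, where DART has a polynomial guarantee that ROUND lacks. We do not determine whether the prefactor $2e$ can be reduced.

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

The trajectories of ADV and ROB are independent of $U$. We condition on them and average at the end, so we may treat them as deterministic.

Since $B_t$ is nondecreasing, the times with $B_t=g$ form an interval, which we call *phase $g$*. Since $A_t$ is nondecreasing, a phase with $g<\infty$ consists of two blocks, either of which may be empty. ROUND first follows ADV, at times with $A_t\le 2g/\epsilon$. It then follows ROB, at times with $R_t\le g$.

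Charge each block as though it began and ended at $x_0$. By the triangle inequality, this can only overestimate the total cost. A block that follows ADV up to time $t$ then costs at most $A_t$, because its first move shortcuts ADV's path, plus $d(a_t,x_0)\le A_t$ for the return. The same holds for ROB with $R_t$. Hence phase $g$ is charged at most $2(2g/\epsilon+g)=2Lg$.

For fixed $z\in[0,\infty)$, the phases $g\le z$ are therefore charged at most
$$S(z):=2L\sum_{g\in G,\ g\le z}g .$$
The intervals $[i,i+1)$ tile $\mathbb R$, so
$$\mathbb E[S(z)]=2L\int_{\mathbb R}e^{Lv}\,\mathbb 1\{e^{Lv}\le z\}\,\mathrm dv=2z.$$

*Robustness.* We may assume $R_T<\infty$. Consecutive grid points have ratio $e^L$, so $B_t\le e^LR_T$ for all $t$. Thus
$$\mathbb E[\mathrm C_{\rm ROUND}]\le\mathbb E[S(e^LR_T)]=2e^{1+2/\epsilon}R_T .$$

*Consistency.* We may assume $A_T<\infty$. Once $B_t>\frac\epsilon2A_T$, ROUND follows ADV until the end. Treat these remaining steps as a single block. It needs no return to $x_0$, so it is charged at most $A_T$. Thus
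$$\mathbb E[\mathrm C_{\rm ROUND}]\le\mathbb E\big[S(\tfrac\epsilon2A_T)\big]+A_T=(1+\epsilon)A_T.\qquad\square$$

### A.2 Proof of Corollary 3.1.1

Apply Theorem 3.1 with the $c$-competitive algorithm as ROB. In the convex case, play the mean $\mathbb E[x_t]$ of ROUND's state, as in Bansal et al. (2015). By Jensen's inequality, this increases neither the service cost nor the movement cost. $\square$

## B Proof of Theorem 4.1

Let $X=\{0,1,2,4,\dots,2^n\}$ and $x_0=1$. For $t=1,\dots,n$, let $f_t$ be zero on $\{0,2^t\}$ and infinite elsewhere. On any instance, ADV plays the largest minimizer of the current function. Fix a $(1+\epsilon)$-consistent algorithm. Its expected cost is finite, so $x_t\in\{0,2^t\}$ almost surely. Let $q_t$ be the probability that it first visits $0$ at time $t$.

Consider the instance consisting of $f_1,\dots,f_t$ and one last function, which is zero at $2^t$ and infinite elsewhere. ADV pays $2^t-1$, and every trajectory pays at least this much. A trajectory that first visits $0$ at time $t$ pays at least
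$$(2^{t-1}-1)+2^{t-1}+2^t=(2^t-1)+2^t.$$
Consistency gives $q_t2^t\le\epsilon(2^t-1)$, so $q_t\le\epsilon$.

On the instance $f_1,\dots,f_n$, the algorithm therefore avoids $0$ before time $n$ with probability at least $1-(n-1)\epsilon\ge\frac12$. In that event it pays $2^n-1$, whichever point it chooses last. Otherwise it pays at least $1$. Its expected cost is thus at least $2^{n-1}$, whereas moving to $0$ and staying there costs $1$. $\square$

## C Proof of Theorem 5.1

Condition again on the trajectories of ADV and ROB. Let $K_t$ be DART's expected cost through time $t$, and let $m_t=\max\{\lambda_{t-1}-\lambda_t,0\}$. At a reset $m_t=0$, and at any other time $\lambda_t\le\lambda_{t-1}$. The update rule therefore gives
$$2m_td_{t-1}\le\tfrac\epsilon2\alpha_t+(1-\lambda_t)f_t(a_t)\quad\text{for all }t,\tag{1}$$
$$\alpha_t\le\tfrac4\epsilon\,m_td_{t-1}\quad\text{if $t$ is not a reset and }\lambda_t>0.\tag{2}$$
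The triangle inequality through $x_0$ gives $d_t\le A_t+R_t$.

*Consistency.* We show that for every $t$,
$$K_t\le\Phi_t:=K_t+(1-\lambda_t)d_t\le(1+\epsilon)A_t.\tag{3}$$
We may assume $A_t<\infty$. One admissible coupling moves mass $|\lambda_t-\lambda_{t-1}|$ between $a_{t-1}$ and $r_{t-1}$, and then lets each part follow its algorithm. Hence
$$K_t-K_{t-1}\le|\lambda_t-\lambda_{t-1}|\,d_{t-1}+\lambda_t\alpha_t+(1-\lambda_t)\rho_t.$$
Also $d_t\le d_{t-1}+\alpha_t-f_t(a_t)+\rho_t$. Combining these bounds and applying (1),
$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le 2m_td_{t-1}+\alpha_t-(1-\lambda_t)f_t(a_t)+2(1-\lambda_t)\rho_t\\&\le(1+\tfrac\epsilon2)\alpha_t+2(1-\lambda_t)\rho_t.\end{aligned}$$
Let $s\le t$ be the last time that is not a reset, or $0$ if there is none. Then $\sum_{j=1}^t(1-\lambda_j)\rho_j\le R_s\le\frac\epsilon4A_t$. Summing the increments from $\Phi_0=0$ proves (3).

*Robustness.* We may assume $R:=R_T<\infty$. We claim that whenever $\lambda_t>0$,
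$$A_t+R\le\left(1+\tfrac4\epsilon\right)R\,e^{4(1-\lambda_t)/\epsilon}.\tag{4}$$
At a reset, this follows from $A_t\le\frac4\epsilon R$. At any other such time $\lambda_{t-1}=\lambda_t+m_t>0$, and (2) with $d_{t-1}\le A_{t-1}+R$ gives
$$A_t+R\le\left(1+\tfrac4\epsilon m_t\right)(A_{t-1}+R)\le e^{4m_t/\epsilon}(A_{t-1}+R).$$
So (4) holds by induction.

Let $\sigma$ be the last time with $\lambda_\sigma>0$, or $0$ if there is none. After time $\sigma$, DART follows ROB. By (3),
$$K_T\le K_\sigma+d_\sigma+(R-R_\sigma)\le(2+\epsilon)A_\sigma+R.\tag{5}$$
Either $\sigma=0$ and $A_\sigma=0$, or (4) applies at $\sigma$. In both cases $K_T\le MR$.

Finally, if $d_t\le D$ throughout, the same induction using (2) gives $A_t\le\frac4\epsilon\big(R+(1-\lambda_t)D\big)$ whenever $\lambda_t>0$. Then (5) yields $K_T\le(5+\frac8\epsilon)(R+D)$. $\square$
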